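\documentclass[11pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Ko}{\mathbf K}
\newcommand{\encoder}{\mathbf E}
\newcommand{\decoder}{\mathbf D}
\newcommand{\anett}{\mathcal A}
\newcommand{\pen}{\mathcal Q}
\newcommand{\reg}{\mathcal R}
\newcommand{\xs}{x^\ddagger}
\newcommand{\xa}{x_\alpha^\delta}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\innerprod}{\langle}{\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{cond}[theorem]{Condition}
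\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{A Short Proof of the Convergence Rate\\ of Augmented NETT Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates theorem of Obmann, Nguyen, Schwab and Haltmeier for augmented network Tikhonov (aNETT) regularization. The theorem states that, for finite rank operators and Lipschitz continuous differentiable regularizers, the parameter choice $\alpha\asymp\delta$ gives the rate $\mathcal O(\delta)$ in the absolute Bregman distance. Our proof rests on a symmetry: the regularized solution and the exact solution each minimize the regularizer among all signals with the same image under the forward operator. This reduces the theorem to computing one directional derivative. No variational inequality and no prior convergence result is needed. The argument also yields more, namely a bound of order $\delta+\alpha$ with optimal constants, valid for all $\alpha$ and $\delta$ and for all linear operators with closed range.
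\end{abstract}

\section{Introduction}\label{sec:intro}

In a linear inverse problem, such as sparse view tomography, a signal $x\in\X$ is to be estimated from data
\begin{equation}\label{eq:ip}
 y^\delta=\Ko x+\eta^\delta,\qquad \norm{\eta^\delta}\le\delta .
\end{equation}
Here $\X$ and $\Y$ are Hilbert spaces, $\Ko\colon\X\to\Y$ is bounded and linear, and $\delta$ is the noise level. Variational regularization \cite{scherzer} takes as estimate a minimizer $\xa$ of
\begin{equation}\label{eq:anett}
 \anett_{\alpha,y^\delta}(x)\coloneqq\norm{\Ko x-y^\delta}^2+\alpha\reg(x),
\end{equation}
with a regularizer $\reg$ and a parameter $\alpha>0$. For convex $\reg$, the error is commonly measured in the Bregman distance \cite{burger,benning}. Regularizers built from neural networks are usually not convex. To handle them, Li, Schwab, Antholzer and Haltmeier \cite{nett} introduced the absolute Bregman distance $\Delta_\reg$ as part of their network Tikhonov (NETT) framework.

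\subsection{The rates theorem for augmented NETT}

Obmann, Nguyen, Schwab and Haltmeier \cite{anett} study the aNETT regularizer
\begin{equation}\label{eq:areg}
 \reg(x)=\pen(\encoder(x))+\frac c2\,\norm{x-\decoder(\encoder(x))}^2,\qquad c>0 .
\end{equation}
The encoder $\encoder\colon\X\to\ell^2(\Lambda)$ and the decoder $\decoder\colon\ell^2(\Lambda)\to\X$ are weakly sequentially continuous, and $\pen\ge0$ is coercive and weakly sequentially lower semi-continuous. Their analysis treats stability and convergence, and ends with the theorem they single out as their main result on rates \cite[Theorem~2.14]{anett}. That theorem is the subject of this paper. With the terminology recalled in Section~\ref{ssec:assumptions}, it says the following.

\begin{quote}
Suppose that $\Ko$ has finite rank and that $\xs$ is an $\reg$-minimizing solution of $\Ko x=y$. Suppose that the regularizer \eqref{eq:areg} is Lipschitz continuous, G\^ateaux differentiable, and totally nonlinear at every such solution. If $\norm{y^\delta-y}\le\delta$ and $\alpha\asymp\delta$, then $\Delta_\reg(\xa,\xs)=\mathcal O(\delta)$ as $\delta\to0$.
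\end{quote}

The proof in \cite{anett} has two stages. The first establishes the variational inequality
\begin{equation}\label{eq:vi}
 \Delta_\reg(x,\xs)\le\reg(x)-\reg(\xs)+C\,\norm{\Ko x-\Ko\xs} .
\end{equation}
The second is a separate proposition that turns \eqref{eq:vi} into an error bound of order $\delta^2/\alpha+\delta+\alpha$. The other proofs of rates in the absolute Bregman distance known to us follow the same pattern; see \cite[Section~3]{nett}, \cite[Section~2.3]{discrete} and \cite[Theorem~4.1]{critical}.

\subsection{Main contributions}

We replace both stages by a direct argument, which also strengthens the result.

\begin{itemize}[topsep=0.3em,itemsep=0.3em]
\item The first contribution is the proof. Both $\xs$ and $\xa$ minimize $\reg$ on a translate of $\ker(\Ko)$. Hence their Bregman distance is controlled by the component of $\xa-\xs$ orthogonal to $\ker(\Ko)$, and the optimality condition for \eqref{eq:anett} bounds that component.

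The individual ingredients have precedents. The use of the minimality of $\xs$ along $\ker(\Ko)$ comes from \cite{anett} and is the idea behind Clarke's exact penalization \cite[Proposition~2.4.3]{clarke}. The corresponding minimality of $\xa$ is elementary. Miller \cite[Proposition~3.3]{miller} records it for convex regularizers, in a work that also derives rates from errors in the data space. Testing the optimality condition is a standard way to estimate symmetric Bregman distances; see \cite{benning} and, for non-convex regularizers and closed range, \cite[Theorem~3.1 and Corollary~3.4]{critical}. What we add is the observation that the two minimality properties together make \eqref{eq:vi} unnecessary.

\item The second contribution is the resulting estimate, which contains no term $\delta^2/\alpha$. The rate therefore holds whenever $\alpha=\mathcal O(\delta)$. Total nonlinearity is not needed, finite rank is relaxed to closed range, and for coercive regularizers Lipschitz continuity on bounded sets suffices.
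\end{itemize}

\subsection{Outline}

Section~\ref{sec:analysis} states the assumptions and gives the complete proof. Section~\ref{sec:extensions} contains two extensions, two examples and a comparison with the original argument. None of these is needed for the proof. Section~\ref{sec:conclusion} is a brief summary.

\section{Mathematical analysis}\label{sec:analysis}

The proof does not use the particular form \eqref{eq:areg}, so we work with a general regularizer.

\subsection{Assumptions and notation}\label{ssec:assumptions}

\begin{cond}[Assumptions for the rate]\label{cond:a}\hfill
\begin{enumerate}[label=(A\arabic*),leftmargin=3em,topsep=0em,itemsep=0em]
\item\label{a1} $\Ko\colon\X\to\Y$ is a bounded linear operator with closed range between real Hilbert spaces.
\item\label{a2} $\reg\colon\X\to\R$ is G\^ateaux differentiable and Lipschitz continuous with constant $L$.
\item\label{a3} $\xs$ is an $\reg$-minimizing solution of $\Ko x=y$. That is, $\Ko\xs=y$, and $\reg(\xs)\le\reg(x)$ whenever $\Ko x=y$.
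\end{enumerate}
\end{cond}

By \ref{a1} there is a constant $\sigma>0$ with
\begin{equation}\label{eq:sigma}
 \forall w\in\ker(\Ko)^\bot\colon\quad \sigma\norm{w}\le\norm{\Ko w} .
\end{equation}
For $\Ko\neq0$ of finite rank one can take the smallest positive singular value. In general, \eqref{eq:sigma} is the bounded inverse theorem. Taking difference quotients in \ref{a2} shows that $\abs{\reg'(x)h}\le L\norm h$ for all $x,h\in\X$.

\begin{definition}[Absolute Bregman distance and total nonlinearity \cite{nett}]
We write
\[
 \Delta_\reg(x,\xs)\coloneqq\abs[\big]{\reg(x)-\reg(\xs)-\reg'(\xs)(x-\xs)} ,
\]
and call $\reg$ totally nonlinear at $\xs$ if $\inf\{\Delta_\reg(x,\xs)\colon\norm{x-\xs}=t\}>0$ for each $t>0$.
\end{definition}

The estimates below hold for every minimizer of \eqref{eq:anett}. For the aNETT regularizer, minimizers exist by the following argument from \cite{anett}. A bound on $\reg(x)$ bounds $\encoder(x)$ and $x-\decoder(\encoder(x))$. It then bounds $x$, because the weakly sequentially continuous map $\decoder$ is bounded on bounded sets. Thus \eqref{eq:anett} is coercive. Being weakly sequentially lower semi-continuous, it attains its minimum.

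\subsection{Convergence rates}\label{ssec:rates}

\begin{theorem}[Error estimate and convergence rate]\label{thm:rate}
Let Condition~\ref{cond:a} hold. For $\alpha>0$, $\delta\ge0$ and $\norm{y^\delta-y}\le\delta$, let $\xa\in\argmin\anett_{\alpha,y^\delta}$. Then
\begin{equation}\label{eq:main}
 \Delta_\reg(\xa,\xs)\le\frac{2L}{\sigma}\,\delta+\frac{L^2}{\sigma^2}\,\alpha .
\end{equation}
In particular, $\Delta_\reg(\xa,\xs)=\mathcal O(\delta)$ as $\delta\to0$ whenever $\alpha=\mathcal O(\delta)$.
\end{theorem}

\begin{proof}
Write $x=\xa$ and $x-\xs=v+w$ with $v\in\ker(\Ko)$ and $w\in\ker(\Ko)^\bot$.

By \ref{a3}, $\xs$ minimizes $\reg$ on $\xs+\ker(\Ko)$. Likewise, $x$ minimizes $\reg$ on $x+\ker(\Ko)$, because the data term in \eqref{eq:anett} is constant there. The first set contains $x-w$ and the second contains $\xs+w$. Hence
\[
 -L\norm w\le\reg(x)-\reg(x-w)\le\reg(x)-\reg(\xs)\le\reg(\xs+w)-\reg(\xs)\le L\norm w .
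\]
Also $\reg'(\xs)v=0$, since $t\mapsto\reg(\xs+tv)$ is minimal at $t=0$. Therefore
\begin{equation}\label{eq:one}
 \Delta_\reg(x,\xs)\le\abs{\reg(x)-\reg(\xs)}+\abs{\reg'(\xs)w}\le2L\norm w .
\end{equation}

The derivative of $\anett_{\alpha,y^\delta}$ at its minimizer $x$ in direction $w$ is zero. With $\Ko x=y+\Ko w$ and \eqref{eq:sigma}, this gives
\begin{equation}\label{eq:two}
 \norm{\Ko w}^2=\innerprod{y^\delta-y,\Ko w}-\frac\alpha2\,\reg'(x)w
 \le\Bigl(\delta+\frac{\alpha L}{2\sigma}\Bigr)\norm{\Ko w} .
\end{equation}
Thus $\sigma\norm w\le\norm{\Ko w}\le\delta+\alpha L/(2\sigma)$. Inserting this in \eqref{eq:one} proves \eqref{eq:main}.
\end{proof}

Finite dimensional subspaces are closed, and $\alpha\asymp\delta$ implies $\alpha=\mathcal O(\delta)$. Hence Theorem~\ref{thm:rate} contains \cite[Theorem~2.14]{anett} in full.

The formula displayed in \cite[Definition~2.10]{anett} evaluates the derivative at the first argument of $\Delta_\reg$, whereas the proofs there evaluate it at the second, as we do. Both readings are covered. Indeed, the minimality of $x$ gives $\reg'(x)v=0$, so \eqref{eq:one} also holds with $\reg'(x)$ in place of $\reg'(\xs)$.

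\section{Extensions and examples}\label{sec:extensions}

We now draw two further conclusions from the proof and examine its limits. The notation $x-\xs=v+w$ is kept throughout.

\subsection{Convergence and weaker regularity}

In \cite{anett}, convergence in norm is used to obtain the rate. Here it follows from the rate, with no relation required between $\alpha$ and $\delta$. The rescaling step is taken from \cite[Proposition~2.9]{nett}.

\begin{corollary}[Strong convergence]
Let Condition~\ref{cond:a} hold, and let $\reg$ be coercive and totally nonlinear at $\xs$. If $y_n\to y$, $0<\alpha_n\to0$ and $x_n\in\argmin\anett_{\alpha_n,y_n}$, then $x_n\to\xs$ in norm.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:rate} gives $\reg(x_n)\to\reg(\xs)$ and $\Delta_\reg(x_n,\xs)\to0$. By coercivity, $t_n\coloneqq\norm{x_n-\xs}$ is bounded. Suppose that $t_n\to t>0$ along a subsequence. Along it, the points $z_n\coloneqq\xs+(t/t_n)(x_n-\xs)$ satisfy $\norm{z_n-\xs}=t$ and $\norm{z_n-x_n}\to0$. Since $\Delta_\reg(\,\cdot\,,\xs)$ is $2L$-Lipschitz, we get $\Delta_\reg(z_n,\xs)\to0$. This contradicts total nonlinearity.
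\end{proof}

Assumption~\ref{a2} is restrictive for aNETT, because \eqref{eq:areg} contains a quadratic term and the networks may be non-smooth. It can be weakened as follows.

\begin{proposition}[Lipschitz continuity on bounded sets]\label{prop:local}
Let \ref{a1} and \ref{a3} hold. Let $\reg\colon\X\to\R$ be coercive, Lipschitz continuous on bounded sets, and G\^ateaux differentiable at $\xs$. Then for each $\delta_0>0$ there is a constant $L$ such that \eqref{eq:main} holds for all $\alpha>0$, all data with $\norm{y^\delta-y}\le\delta\le\delta_0$, and all minimizers $\xa$.
\end{proposition}

\begin{proof}
Choose $h\in\ker(\Ko)^\bot$ such that $\Ko h$ is the orthogonal projection of $y^\delta-y$ onto the range of $\Ko$. Then $\norm h\le\delta_0/\sigma$, and $\xs+h$ minimizes the data term. Hence $x=\xa$ satisfies
\[
 \reg(x)\le\reg(\xs+h)\le\sup\{\reg(z)\colon\norm{z-\xs}\le\delta_0/\sigma\}<\infty .
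\]
By coercivity, $x$ lies in a closed ball around $\xs$ whose radius is independent of $\alpha$, $\delta$ and $y^\delta$. Let $L$ be a Lipschitz constant of $\reg$ on this ball. Since $v\perp w$, the ball contains $\xs+sv+tw$ for all $s,t\in[0,1]$, so the proof of \eqref{eq:one} is unchanged.

For $t\in(0,1]$, the inequality $\anett_{\alpha,y^\delta}(x)\le\anett_{\alpha,y^\delta}(x-tw)$ gives
\[
 2\innerprod{\Ko x-y^\delta,\Ko w}\le t\norm{\Ko w}^2+\alpha L\norm w .
\]
Letting $t\to0$ yields the bound on $\norm{\Ko w}^2$ in \eqref{eq:two}, and we conclude as before.
\end{proof}

For example, let $\Lambda$ be finite, let $\pen$ be the $\ell^1$-norm, and let $\encoder$ and $\decoder$ be ReLU networks between finite dimensional spaces. Then \eqref{eq:areg} is coercive and Lipschitz continuous on bounded sets, and only its differentiability at $\xs$ remains to be assumed.

\subsection{Sharpness}

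In both examples $\X=\Y=\R$ and $\encoder=\decoder=\mathrm{Id}$, so that \eqref{eq:areg} reduces to $\reg=\pen$.

\begin{example}[The constants are optimal]
Fix $\alpha,\delta>0$ and take $\Ko=\mathrm{Id}$, $y=\xs=0$ and $y^\delta=\delta$. Put $I=[-\delta-\alpha,\delta+\alpha]$. For $0<\epsilon<\delta$, choose a non-negative coercive $\reg\in C^1(\R)$ with $\abs{\reg'}\le1$, $\reg'(0)=1$ and $\reg'=-1$ on $I\setminus(-\epsilon,\epsilon)$. Then $L=\sigma=1$.

Every minimizer satisfies $2(\xa-\delta)=-\alpha\reg'(\xa)$ and therefore lies in $I$. On $I$ we have $\abs{\reg(x)-\reg(0)+x}\le2\epsilon$. Up to an additive constant, $\anett_{\alpha,y^\delta}(x)$ thus differs there from $(x-\delta-\alpha/2)^2$ by at most $2\alpha\epsilon$. As $\epsilon\to0$, it follows that $\xa\to\delta+\alpha/2$ and $\Delta_\reg(\xa,0)\to2\delta+\alpha$. So neither constant in \eqref{eq:main} can be lowered under Condition~\ref{cond:a}.
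\end{example}

The general framework of \cite{anett} admits nonlinear forward operators. In the rates theorem, however, ``finite rank operator'' has its usual linear meaning, and the proof there relies on linearity. This restriction cannot be removed.

\begin{example}[Failure for nonlinear operators]
Take $\Ko(x)=x^3$, $y^\delta=y=0$, $\alpha=\delta$ and $\reg(x)=\sqrt{1+(x-1)^2}$. This regularizer is smooth, coercive and Lipschitz continuous. It is strictly convex on $\R$ and hence totally nonlinear at $\xs=0$. Comparison with $\xs$ gives $(\xa)^6\le\sqrt2\,\delta$, so $\xa\to0$. The optimality condition $6(\xa)^5=-\delta\,\reg'(\xa)$ and $\reg'(0)<0$ then give $\xa\asymp\delta^{1/5}$. Since $\reg''(0)>0$, we obtain $\Delta_\reg(\xa,0)\asymp\delta^{2/5}$, which is not $\mathcal O(\delta)$.
\end{example}

\subsection{Discussion}

Our proof shares two estimates with the one in \cite{anett}: the lower bound for $\reg(x)-\reg(\xs)$ and the bound for $\reg'(\xs)(x-\xs)$. The two proofs differ in how they bound $\reg(\xa)-\reg(\xs)$ from above.

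In \cite{anett}, this bound comes from $\anett_{\alpha,y^\delta}(\xa)\le\anett_{\alpha,y^\delta}(\xs)$, which mixes the regularizer with the residual. To exploit it, the absolute value is first resolved according to the sign of $\reg(x)-\reg(\xs)$, leading to \eqref{eq:vi}. The data error is then split by a quasi triangle inequality, the residual is absorbed by the inequality of arithmetic and geometric means, and $\delta^2/\alpha$ is balanced against $\alpha$. As written, that proof also invokes the strong convergence theorem, and through it weak convergence and coercivity. This last dependence could be removed, since \eqref{eq:vi} holds globally, but the other steps would remain.

We compare $\xa$ with $\xs+w$ instead. These two points have the same residual, so the data term and $\alpha$ cancel, and the upper bound is the mirror image of the lower one. The remaining steps are replaced by the single line \eqref{eq:two}. The same cancellation explains the absence of $\delta^2/\alpha$ from \eqref{eq:main}.

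\section{Conclusion}\label{sec:conclusion}

The convergence rates theorem for aNETT follows from the minimality of the exact and the regularized solution along the null space, together with the first order optimality condition. The resulting bound is linear in $\delta$ and $\alpha$, has optimal constants, and extends to coercive regularizers that are Lipschitz continuous only on bounded sets. As in \cite{anett}, the constants grow as $\sigma\to0$, so the estimate is not uniform over increasingly fine discretizations of an ill-posed problem.

\end{document}
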